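# Location of the uncertainty interval in symmetric second-order line search through the three-distance theorem

Claude

*Autonomous unpublished manuscript*

The length of the uncertainty interval of a symmetric line search, such as the Golden-Section method, is known to depend only on the first test point $\alpha$. This paper determines the position of the interval. The main result is a closed formula in terms of the fractional parts $\{k\alpha\}$, valid at every iteration for every strictly uniextremal function. It shows that the search forgets its past: the interval is fixed by four function values inside it, and it moves monotonically when the function is translated or tilted. For irrational $\alpha$, finitely many wrong comparisons eventually leave no trace, provided the minimizer stays in the interior of the interval. The formula also gives the exact law of the renormalized minimizer under a uniform random translation of the function. Finally, for any fixed strictly uniextremal function with an irrational minimizer and almost every $\alpha$, we obtain the asymptotic joint distribution of the renormalized minimizer and the reduction rate. This last result fails whenever the minimizer is rational.

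*Keywords*: affine lattice; Farey tree; Golden Section; invariant density; line search; three-distance theorem.

## 1. Introduction

In a symmetric line search, each new test point is the mirror image of the retained one in the current uncertainty interval. The Golden-Section (GS) and Fibonacci methods of Kiefer (1953) are the standard examples. Pronzato *et al.* (2001) expressed the length of the $n$th interval through the continued fraction of the first test point $\alpha$. That length is the same for all objective functions, so what the algorithm learns about the function lies in the position of the interval. For general $\alpha$, their paper displays this position only through simulations (their Figs 4 and 6). We ask where the interval is, and how much of the function and of the history of the search it depends on.

One might expect every comparison to matter, since each one shifts the later test points. In fact, the outcome of the adaptive search equals that of a fixed list of comparisons, made along an orbit of the rotation by $\alpha$ (Theorem 1). Neither symmetry nor continuity of the function is needed. Locality, monotonicity and self-correction follow (Corollary 1). To our knowledge these properties are new even for the GS algorithm. We then use the formula in two statistical problems. In the first, any irrational $\alpha$ is fixed and the function is translated at random (Theorem 2). In the second, the function is fixed and $\alpha$ is random (Theorem 3).

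The closest earlier results concern the GS case. Its ergodic behaviour was obtained by Wynn & Zhigljavsky (1993) for symmetric functions and by Pronzato *et al.* (1995) for locally symmetric ones. For a V-shaped function, the renormalized GS iteration reduces to a two-branch map $x\mapsto\beta x+c \pmod 1$ with golden slope. Bruin *et al.* (2017, Proposition 5.1) show that the two critical orbits of such a map meet, a property called matching, so that its invariant density is a step function. Theorem 1 can be read as a form of matching that holds for all starting points and all uniextremal functions, where there is in general no map to iterate.

The gap structure that we use is the two-gap case of the three-distance theorem (Sós, 1958). The passage from expansions of Ostrowski type to affine lattices is also known; see Arnoux & Fisher (2001). Theorem 3 relies on an equidistribution theorem of Frączek *et al.* (2018). The other results are elementary.

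Section 2 fixes the notation, and Section 3 proves the formula and its deterministic consequences. Randomly translated functions are treated in Section 4. Section 5 treats a fixed function through the relation with affine lattices.

## 2. Symmetric algorithms and the Farey tree

### 2.1 *The algorithm*

A function $f$ on $[0,1]$ is called *uniextremal* if, for some $x^*\in(0,1)$, it is strictly decreasing on $[0,x^*]$ and strictly increasing on $[x^*,1]$.

The search starts with $[A_1,B_1]=[0,1]$ and $E_1=\alpha$. At iteration $n$, let $U_n<V_n$ be the two points $E_n$ and $A_n+B_n-E_n$. The deletion rule is

$$
\begin{cases}
\text{(L): if } f(U_n)\geqslant f(V_n), & [A_{n+1},B_{n+1}]=[U_n,B_n],\quad E_{n+1}=V_n,\\
\text{(R): if } f(U_n)< f(V_n), & [A_{n+1},B_{n+1}]=[A_n,V_n],\quad E_{n+1}=U_n.
\end{cases}
$$

The length, the reduction rate and the renormalized minimizer are

$$
L_n=B_n-A_n,\qquad r_n=\frac{L_{n+1}}{L_n},\qquad x_n=\frac{x^*-A_n}{L_n}.
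$$

Unless stated otherwise, $\alpha\in(0,1)$ is irrational. The GS algorithm has $\alpha=\varphi=(\sqrt5-1)/2$.

### 2.2 *Lengths*

Start from the fractions $p_1/q_1=0/1$ and $p'_1/q'_1=1/1$. At each step replace one of them by their mediant, so that $p_n/q_n<\alpha<p'_n/q'_n$. It is classical that this descent of the Farey tree lists exactly the pairs $p/q<\alpha<p'/q'$ with $q,q'\geqslant1$ and $p'q-pq'=1$. Put

$$
s_n=q_n\alpha-p_n,\qquad s'_n=p'_n-q'_n\alpha,\qquad\text{so that}\qquad q'_ns_n+q_ns'_n=1. \tag{1}
$$

One step of the descent is

$$
(s,s',q,q')\longmapsto
\begin{cases}
(s,\ s'-s,\ q,\ q+q') & \text{if } s<s',\\
(s-s',\ s',\ q+q',\ q') & \text{if } s>s'.
\end{cases} \tag{2}
$$

The two parts into which $E_n$ divides $[A_n,B_n]$ obey the same subtractive rule. Hence

$$
L_n=s_n+s'_n,\qquad \{U_n,V_n\}=\{A_n+s_n,\ A_n+s'_n\},
$$

and iteration $n$ deletes a segment of length $d_n=\min(s_n,s'_n)$. This is the length formula of Pronzato *et al.* (2001) in additive form.

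Let $\alpha=[a_1,a_2,\dots]$ have convergent denominators $Q_0=1,Q_1,\dots$, and put $n_j=a_1+\dots+a_j$. Let $\theta_0=1$, $\theta_1=\alpha$ and $\theta_{j+1}=\theta_{j-1}-a_j\theta_j$. At $n=n_j$ the pairs $(s_n,q_n)$ and $(s'_n,q'_n)$ are, in some order, $(\theta_j,Q_{j-1})$ and $(\theta_{j+1},Q_j)$. Since $Q_j\theta_j\leqslant1$ and $\theta_{j+2}\leqslant\theta_j/2$,

$$
(q_{n_j}+q'_{n_j})L_{n_j}\leqslant4,\qquad L_{n_{j+2}}\leqslant \tfrac12L_{n_j}. \tag{3}
$$

In particular, $L_n\to0$.

### 2.3 *Comparisons*

Extend $f$ to $\mathbb R$ in any way that preserves strict monotonicity on both sides of $x^*$.

LEMMA 1 Let $x<y$ and $x'<y'$, with $x'\leqslant x$ and $y'\leqslant y$. If $f(x)\geqslant f(y)$, then $f(x')\geqslant f(y')$.

*Proof.* The hypothesis forces $x<x^*$. If $y'\leqslant x^*$, the conclusion is clear. Otherwise $f(x')\geqslant f(x)\geqslant f(y)\geqslant f(y')$. □

Put $\lambda(0)=0$ and, for $\ell>0$,

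$$
\lambda(\ell)=\inf\{z:\ f(x^*-z)\geqslant f(x^*-z+\ell)\}.
$$

For continuous $f$, this is the part of the horizontal chord of length $\ell$ that lies to the left of $x^*$. By Lemma 1,

$$
f(x)\geqslant f(x+\ell)\ \text{ if } x^*-x>\lambda(\ell),\qquad f(x)<f(x+\ell)\ \text{ if } x^*-x<\lambda(\ell). \tag{4}
$$

Clearly $0\leqslant\lambda(\ell)\leqslant\ell$, and Lemma 1 shows that $\lambda(\ell)$ and $\ell-\lambda(\ell)$ are non-decreasing. Let $\mathcal K$ be the class of all functions on $[0,\infty)$ with these properties. Its members are 1-Lipschitz.

We say that $f$ has *skew* $t$ if $\lambda(\ell)/\ell\to t$ as $\ell\to0$. For example, if $f(x^*\pm h)-f(x^*)\sim c_\pm h^\gamma$ as $h\downarrow0$, with $c_\pm,\gamma>0$, then $t=1/(1+(c_-/c_+)^{1/\gamma})$. A smooth non-degenerate minimum has skew $\frac12$.

## 3. Relation with the three-distance theorem

### 3.1 *Possible intervals*

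The left end-points produced by all $2^{n-1}$ sequences of deletions form a set $\mathcal P_n$, given by

$$
\mathcal P_1=\{0\},\qquad \mathcal P_{n+1}=\mathcal P_n\cup(\mathcal P_n+d_n).
$$

Its largest element is $1-L_n$. We write $\{x\}$ for the fractional part of $x$.

LEMMA 2 For every $n\geqslant1$,

(i) $\mathcal P_n$ consists of the points $\{k\alpha\}$ with $-q_n<k<q'_n$;

(ii) the distance from $\{k\alpha\}$ to its predecessor in $\mathcal P_n$ is $s_n$ if $k>0$, and $s'_n$ if $k<0$;

(iii) for every $P\in\mathcal P_n$, the successor of $P$ in $\mathcal P_{n+1}$ is $P+d_n$.

*Proof.* Statements (i) and (ii) are trivial for $n=1$. Assume them for some $n$. All gaps of $\mathcal P_n$ are then at least $d_n$, which gives (iii).

Suppose that $s_n<s'_n$. Then $d_n\equiv q_n\alpha \pmod 1$, so $\mathcal P_n+d_n$ consists of the points $\{k\alpha\}$ with $0<k<q_n+q'_n$. By (iii), each of them is preceded in $\mathcal P_{n+1}$ by a gap $s_n$. A point with $k<0$ was preceded by a gap $s'_n$, and is now preceded by a gap $s'_n-s_n$. By (2), this is (i) and (ii) for $n+1$.

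If $s_n>s'_n$, then $d_n\equiv-q'_n\alpha \pmod 1$, and the same argument applies with the signs of $k$ exchanged. □

### 3.2 *$A_n$ as a function of $\alpha$ and $f$*

For a non-zero $P\in\mathcal P_n$, let $P^-$ be its predecessor. By Lemma 2, $P<P^-+L_n<1$. We call $P$ *accepted at stage $n$* if

$$
f(P)\geqslant f(P^-+L_n). \tag{5}
$$

This compares the two ends of the overlap of consecutive possible intervals. The point $0$ is accepted by convention. By Lemma 1, the accepted points form an initial segment of $\mathcal P_n$.

THEOREM 1 Let $f$ be uniextremal and $n\geqslant1$.

(i) The point $A_n$ is the largest point accepted at stage $n$. Equivalently,

$$
\begin{aligned}
A_n={}&s_n\,\#\big\{0<k<q'_n:\ f(\{k\alpha\})\geqslant f(\{k\alpha\}+s'_n)\big\}\\
&+s'_n\,\#\big\{0<k<q_n:\ f(\{-k\alpha\})\geqslant f(\{-k\alpha\}+s_n)\big\}.
\end{aligned} \tag{6}
$$

(ii) Make an arbitrary sequence of $n-1$ deletions. Suppose that its last (L) deletion, if any, and its last (R) deletion, if any, agree with the values of $f$ at the test points then current. Then this sequence ends at the same interval $[A_n,B_n]$.

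*Proof.* Let $[A_i,B_i]$, $i\leqslant n$, be the intervals given by a sequence as in (ii). We show that $A_n$ is accepted at stage $n$ and that its successor, if there is one, is not. The true run is one such sequence, so this proves both parts. Formula (6) then follows by adding the gaps that precede the accepted points, using Lemma 2(ii).

*The point $A_n$ is accepted.* If there is no (L) deletion, then $A_n=0$. Otherwise let the last one occur at iteration $m$, and put $A=A_m+d_m=A_{m+1}=\dots=A_n$. As that deletion is correct,

$$
f(A)\geqslant f(A_m+L_{m+1}).
$$

By Lemma 2(iii), $A_m$ is the predecessor of $A$ in $\mathcal P_{m+1}$. Hence $A$ is accepted at stage $m+1$.

For $m<i<n$, passing from $\mathcal P_i$ to $\mathcal P_{i+1}$ moves the predecessor of $A$ to the right by $0$ or $d_i$, while the length decreases by $d_i$. The point compared with $A$ in (5) therefore never moves to the right, and it stays larger than $A$. By Lemma 1, $A$ remains accepted.

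*Its successor is not accepted.* If there is no (R) deletion, then $A_n=1-L_n$ has no successor. Otherwise let the last one occur at iteration $m$, and put $B=B_{m+1}=\dots=B_n<1$. For $m<i\leqslant n$, let $A_i^+$ be the successor of $A_i$ in $\mathcal P_i$. By Lemma 2(iii), $A^+_{m+1}=A_m+d_m$, so the correctness of the deletion gives

$$
f(A^+_{m+1})<f(B).
$$

For $m<i<n$ we have $A_{i+1}=A_i+d_i$, and no other point of $\mathcal P_{i+1}$ can lie in $(A_i,A_i^+)$. Hence $A^+_{i+1}\geqslant A^+_i$, and so $A^+_{m+1}\leqslant A_n^+<B$. Lemma 1 gives $f(A_n^+)<f(B)=f(A_n+L_n)$, as required. □

The theorem and its proof also hold for rational $\alpha$ as long as $s_n,s'_n>0$. This covers the Fibonacci algorithm until its two test points coincide.

Table 1 lists the comparisons (5) for the GS algorithm with $n=4$. Here $q_4=5$, $q'_4=3$ and $L_4\simeq0.236$.

TABLE 1 *Fixed comparisons equivalent to three GS iterations*

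| $k$ | $-3$ | $2$ | $-1$ | $-4$ | $1$ | $-2$ |
|---|---|---|---|---|---|---|
| $P=\{k\varphi\}$ | 0.146 | 0.236 | 0.382 | 0.528 | 0.618 | 0.764 |
| $P^-+L_4$ | 0.236 | 0.382 | 0.472 | 0.618 | 0.764 | 0.854 |

### 3.3 *Locality, monotonicity and self-correction*

COROLLARY 1 Apply the same symmetric algorithm to uniextremal functions $f$ and $g$.

(i) If $g=f$ at the four points $A_n,U_n,V_n,B_n$ of the run on $f$, then the two runs have the same $n$th interval. In particular, functions that agree near $x^*$ have identical intervals for all large $n$.

(ii) Suppose that $f(x)\geqslant f(y)$ implies $g(x)\geqslant g(y)$ whenever $x<y$. Then $A_n(f)\leqslant A_n(g)$ for all $n$. If $r_n\leqslant\frac23$, as is always true for the GS algorithm, then also $E_{n+1}(f)\leqslant E_{n+1}(g)$.

(iii) Suppose that finitely many comparisons of values of $f$ are reported wrongly, and that $x^*$ is interior to the interval obtained after the last error. Then the run eventually coincides with the error-free run. It does so at the latest when one (L) and one (R) deletion have followed the last error.

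*Proof.* (i) By Lemma 2(ii), the test (5) for $A_n$ compares it with $U_n$ or $V_n$. The test for its successor compares $U_n$ or $V_n$ with $B_n$. These two tests identify the largest accepted point.

(ii) Every point accepted for $f$ is accepted for $g$, which gives the first claim. If $A_n(f)=A_n(g)$, the second follows from the hypothesis. Otherwise $A_n(g)\geqslant A_n(f)+d_n$. When $r_n\leqslant\frac23$ this gives $U_n(g)\geqslant A_n(f)+2d_n\geqslant V_n(f)$.

(iii) Correct deletions keep $x^*$ in the interior. Since $L_n\to0$, both end-points must move again. From then on, Theorem 1(ii) applies. □

The hypothesis in (ii) is a single-crossing condition of the kind used by Milgrom & Shannon (1994). It holds if $f-g$ is non-decreasing and, by Lemma 1, if $g$ is a translate of $f$ to the right. For instance, after a fixed number of iterations, the GS estimate of the minimizer of $f(x)-cx$ is non-decreasing in $c$ over any range in which these functions are uniextremal.

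Monotonicity is not shared by all sectioning methods with predetermined lengths. Ternary search tests at one third and two thirds of the current interval. After three iterations it returns $[\frac{10}{27},\frac{18}{27}]$ for $|x-0.49|$, but $[\frac9{27},\frac{17}{27}]$ for $|x-0.51|$.

## 4. Randomly translated functions

Let $g$ be strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. Take $f(x)=g(x-x^*)$ with $x^*\in(0,1)$, so that $\lambda$ does not depend on $x^*$. Define two subintervals of $[0,1]$,

$$
I_n=\Big(\frac{\lambda(s'_n)}{L_n},\frac{\lambda(s'_n)+s_n}{L_n}\Big),\qquad
I'_n=\Big(\frac{\lambda(s_n)}{L_n},\frac{\lambda(s_n)+s'_n}{L_n}\Big),
$$

and put

$$
m_n(F)=L_n\Big(q'_n\int_{I_n}F+q_n\int_{I'_n}F\Big).
$$

By (1), $m_n$ is a probability measure.

THEOREM 2 Let $g$ be as above and let $\alpha$ be any irrational in $(0,1)$.

(i) If $x^*$ is uniform on $(0,1)$, then $x_n$ has the density

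$$
L_n\big[1+(q'_n-1)\mathbf 1_{I_n}(x)+(q_n-1)\mathbf 1_{I'_n}(x)\big],\qquad 0<x<1.
$$

(ii) For almost every $x^*$ and every continuous $F$ on $[0,1]$,

$$
\frac1J\sum_{j=1}^J\big[F(x_{n_j})-m_{n_j}(F)\big]\to0,\qquad J\to\infty.
$$

*Proof.* (i) We omit the index $n$ from $L,s,s',q,q'$. Let $P_0<\dots<P_M$ be the points of $\mathcal P_n$. Put $c_0=0$, $c_{M+1}=1$ and

$$
c_i=P_i+\lambda(P_{i-1}+L-P_i)\in[P_i,\ P_{i-1}+L],\qquad 1\leqslant i\leqslant M.
$$

By (4), $P_i$ is accepted if $x^*>c_i$ and is not accepted if $x^*<c_i$. Accepted points form an initial segment, so the $c_i$ are non-decreasing. By Theorem 1, $A_n=P_i$ for $c_i<x^*<c_{i+1}$.

Let $F$ be bounded and measurable, and put $H(z)=\int_0^zF(y/L)\,dy$. For $y\in[c_m,c_{m+1}]$, integration over successive cells gives

$$
\int_0^yF(x_n)\,dx^*=H(y-P_m)+\sum_{i=1}^m\big[H(c_i-P_{i-1})-H(c_i-P_i)\big]. \tag{7}
$$

The $i$th term equals $L\int_{I_n}F$ if $P_i-P_{i-1}=s$, and $L\int_{I'_n}F$ if $P_i-P_{i-1}=s'$. In all there are $q'-1$ gaps of the first kind and $q-1$ of the second. Taking $y=1$ proves (i).

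(ii) No fraction with denominator less than $q'$ lies in $[\alpha,p'_n/q']$. So, for $0<k<q'$, the point $\{k\alpha\}$ lies within $s'$ of $\{kp'_n/q'\}$. The latter points run through $1/q',\dots,(q'-1)/q'$. The number $N$ of gaps of the first kind in (7) therefore satisfies $|N-q'P_m|\leqslant1+q's'$. As $q's\leqslant1$ and $0\leqslant y-P_m\leqslant L$, we obtain $sN=q'sy+O(L)$.

The gaps of the second kind are counted in the same way. Thus (7) yields

$$
\sup_{0\leqslant y\leqslant1}\Big|\int_0^y\big[F(x_n)-m_n(F)\big]\,dx^*\Big|\leqslant CL_n\|F\|_\infty, \tag{8}
$$

with an absolute constant $C$.

Now let $F$ be Lipschitz and put $Y_j=F(x_{n_j})-m_{n_j}(F)$. As a function of $x^*$, $Y_j$ has at most $q_{n_j}+q'_{n_j}$ discontinuities. Between them its Lipschitz constant is $O(1/L_{n_j})$. By (3), its total variation is $O(1/L_{n_j})$. Integration by parts, (8) and (3) give, for $i\leqslant j$,

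$$
\int_0^1Y_iY_j\,dx^*=O(L_{n_j}/L_{n_i})=O(2^{-(j-i)/2}).
$$

Hence $\int_0^1(Y_1+\dots+Y_J)^2dx^*=O(J)$. The Borel–Cantelli lemma gives the claim as $J$ runs through the squares, and boundedness of the $Y_j$ gives it for all $J$. A countable dense set of Lipschitz functions completes the proof. □

COROLLARY 2 Suppose that $g$ has skew $t$. For almost every $x^*$, the sequence $(x_n)$ of the GS algorithm has the asymptotic density

$$
\frac1{\sqrt5}\Big[\varphi^{-2}\,\mathbf 1_{(t\varphi^2,\ t\varphi^2+\varphi)}(x)+\varphi^{-1}\,\mathbf 1_{(t\varphi,\ t\varphi+\varphi^2)}(x)\Big].
$$

*Proof.* Here $n_j=j$, $\theta_j=\varphi^j$, $L_j=\varphi^{j-1}$ and $Q_j\sim\varphi^{-j-1}/\sqrt5$. So $m_j$ converges to the stated law, and Theorem 2(ii) applies. □

For locally symmetric functions and for V-shaped functions, this recovers the cases mentioned in the Introduction. The corollary needs only the existence of the skew, with no rate of convergence.

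## 5. Relation with affine lattices

### 5.1 *Asymptotic distribution for a fixed function*

We now fix $f$ and let $\alpha$ vary. The rates $r_n$ have the non-integrable invariant density $1/(r(1-r))$ (Pronzato *et al.*, 2001). We therefore measure time by $\log(1/L_n)$, and use test functions with compact support in $\Omega=[0,1]\times[\frac12,1)$.

For $\kappa\in\mathcal K$ and $L>0$, define

$$
\psi^\kappa_L(x,r)=\frac1{2r(1-r)}\left[\frac{\mathbf 1\{0<x-\kappa((1-r)L)/L<r\}}{r}+\frac{\mathbf 1\{0<x-\kappa(rL)/L<1-r\}}{1-r}\right]
$$

and $M^\kappa_L(F)=\int_\Omega F\psi^\kappa_L\,dx\,dr$.

THEOREM 3 Let $f$ be uniextremal.

(i) If $x^*$ is irrational, then for almost every $\alpha$ and every continuous $F$ with compact support in $\Omega$,

$$
\sum_{n:\ L_n\geqslant\delta}F(x_n,r_n)=\frac{12}{\pi^2}\int_\delta^1M^\lambda_L(F)\,\frac{dL}L+o\Big(\log\frac1\delta\Big),\qquad\delta\to0. \tag{9}
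$$

(ii) Let $x^*$ be rational with denominator $m$, and let $\alpha$ be any irrational. Then all points $(x_n,r_n)$ with $r_n\leqslant\frac23$ lie on the finitely many lines

$$
mx=ir+i'(1-r),\qquad i,i'\in\mathbb Z,\quad |i|,|i'|\leqslant6m,
$$

and (9) fails for some $F$.

The null set in (i) may depend on $f$. The proof occupies Sections 5.2 and 5.3. We first record the case in which the skew exists.

COROLLARY 3 Let $f$ have skew $t$ and an irrational minimizer. For almost every $\alpha$ and every $F$ as above,

$$
\frac1{\log(1/\delta)}\sum_{n:\ L_n\geqslant\delta}F(x_n,r_n)\to\frac{12}{\pi^2}\int_\Omega F\psi_t\,dx\,dr,
$$

where

$$
\psi_t(x,r)=\frac1{2r(1-r)}\left[\frac{\mathbf 1\{0<x-t(1-r)<r\}}r+\frac{\mathbf 1\{0<x-tr<1-r\}}{1-r}\right].
$$

*Proof.* As $L\to0$, $M_L^\lambda(F)\to\int F\psi_t$. Apply (9). □

Thus all smooth functions with a non-degenerate irrational minimizer give the same limiting cloud of points $(x_n,r_n)$, for almost every $\alpha$. Given $r$, the law of $x$ is the equal mixture of the uniform laws on two intervals centred at $\frac12$, of lengths $r$ and $1-r$. Integrating $\psi_t$ over $x$ gives back $1/(r(1-r))$.

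### 5.2 *Equidistribution along prescribed times*

Let $X$ be the space of translates of unimodular lattices in $\mathbb R^2$, with its Haar probability measure $\mu$. Put

$$
D_\tau(y,k)=(e^\tau y,e^{-\tau}k),\qquad S_b(y,k)=(y+bk,k),
$$

$$
\Lambda_\alpha=\{(k\alpha+l-x^*,\ k):\ k,l\in\mathbb Z\}\in X.
$$

Then $S_bD_\tau\Lambda_\alpha=D_\tau\Lambda_{\alpha+be^{-2\tau}}$. We use three known facts.

(a) Let $\chi$ be a $C^1$ function on $[0,1]$ such that, for each rational line, the set of $\alpha$ with $(\alpha,\chi(\alpha))$ on that line is null. Then for almost every $\alpha$ the affine lattice $\Lambda=\{(k\alpha+l+\chi(\alpha),k)\}$ satisfies

$$
\frac1T\int_0^T\Phi(D_\tau\Lambda)\,d\tau\to\mu(\Phi),\qquad\Phi\in C_c(X).
$$

This is Theorem 2.1 of Frączek *et al.* (2018). For irrational $x^*$ it applies to $\chi\equiv-x^*$, that is, to $\Lambda_\alpha$. The convergence extends to bounded Borel functions that are continuous $\mu$-almost everywhere.

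(b) The map $S_1$ is ergodic for $\mu$. Indeed, by the Mautner phenomenon (Einsiedler & Ward, 2011, Chapter 11), an invariant $L^2$ function is invariant under $SL_2(\mathbb R)$. It is then invariant under the horizontal and vertical translations, which are contracted by $D_{-1}$ and $D_1$ respectively.

(c) Consider the bases $(s,q),(-s',q')$ of the lattice underlying $\Lambda$ that have $s,s',q,q'>0$. They satisfy $q's+qs'=1$, and are parametrized by $s$, $s'$ and $w=q's\in(0,1)$. For an integrable function $K$ of such a basis and of a point $(y,k)$,

$$
\int_X\sum_{\text{bases}}\ \sum_{(y,k)\in\Lambda}K\,d\mu=\frac6{\pi^2}\int\Big(\int_{\mathbb R^2}K\,dy\,dk\Big)\frac{dw\,ds\,ds'}{ss'}. \tag{10}
$$

This is the unfolding argument of Siegel (1945). Averaging over translations turns the inner sum into an integral, and $dw\,ds\,ds'/(ss')$ is the Haar measure on $SL_2(\mathbb R)$ for which $SL_2(\mathbb Z)$ has covolume $\pi^2/6$.

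A general $f$ looks different at different scales, so we need (a) along a prescribed set of times. The variance estimate below follows the method of Chaika & Eskin (2015).

LEMMA 3 Let $x^*$ be irrational and let $\mathcal T\subset[0,\infty)$ be measurable. Let $\Phi$ be a bounded Borel function on $X$ that is continuous $\mu$-almost everywhere. Then, for almost every $\alpha$,

$$
\frac1T\int_{\mathcal T\cap[0,T]}\big[\Phi(D_\tau\Lambda_\alpha)-\mu(\Phi)\big]\,d\tau\to0. \tag{11}
$$

*Proof.* By (a), the time average of $|\Phi-\Phi'|$ tends to $\mu(|\Phi-\Phi'|)$ for every $\Phi'\in C_c(X)$. We may therefore assume that $\Phi$ is smooth with compact support. The function $\Phi_\tau(\alpha)=\Phi(D_\tau\Lambda_\alpha)$ then has Lipschitz constant $O(e^{2\tau})$.

Fix an integer $b$ and put

$$
\Delta_\tau(\alpha)=(\Phi\circ S_b-\Phi)(D_\tau\Lambda_\alpha)=\Phi_\tau(\alpha+be^{-2\tau})-\Phi_\tau(\alpha).
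$$

For $0\leqslant\sigma\leqslant\tau$, a change of variable gives

$$
\int_0^1\Delta_\sigma\Delta_\tau\,d\alpha=\int_0^1\Phi_\tau(\alpha)\big[\Delta_\sigma(\alpha-be^{-2\tau})-\Delta_\sigma(\alpha)\big]d\alpha+O(e^{-2\tau})=O(e^{-2(\tau-\sigma)}).
$$

So $\int_{\mathcal T\cap[0,T]}\Delta_\tau\,d\tau$ has second moment $O(T)$. As in the proof of Theorem 2, it is $o(T)$ for almost every $\alpha$.

In (11) we may therefore replace $\Phi$ by $\Phi^{(N)}=N^{-1}\sum_{b=0}^{N-1}\Phi\circ S_b$, for any $N$. By (a), the upper limit of the absolute value in (11) is then at most $\mu(|\Phi^{(N)}-\mu(\Phi)|)$. This tends to $0$ as $N\to\infty$, by (b) and the mean ergodic theorem. □

### 5.3 *Proof of Theorem 3*

(i) Fix $\eta\in(0,\frac12)$ and a continuous $F$ with $|F|\leqslant1$ that vanishes for $r\geqslant1-\eta$. Extend $F$ to all real $x$, keeping these properties, so that it vanishes for $x\notin(-1,2)$. Fix $\varepsilon\in(0,1)$. The constants in terms $O(\varepsilon)$ and $O(\varepsilon T)$ below depend only on $\eta$.

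*Step 1: two functions on $X$.* For a basis as in (c), write $L=s+s'$ and $r=\max(s,s')/L$. Call the basis a *frame* if $1\leqslant L<e$ and $r\leqslant1-\eta$. For a frame and $\kappa\in\mathcal K$, put

$$
K_\kappa(y,k)=
\begin{cases}
F(-y/L,r)-F((s-y)/L,r) & \text{if } 0<k<q' \text{ and } -y>\kappa(s'),\\
F(-y/L,r)-F((s'-y)/L,r) & \text{if } -q<k<0 \text{ and } -y>\kappa(s),\\
0&\text{otherwise.}
\end{cases}
$$

This vanishes unless $0<-y<2L$. Let $\Phi_\kappa(\Lambda)$ be the sum of $K_\kappa(y,k)$ over all frames of $\Lambda$ and all $(y,k)\in\Lambda$. Let $N_\kappa(\Lambda)$ count the pairs of a frame and a point of $\Lambda$ with

$$
-q<k<q',\qquad\min\big(|y+\kappa(s)|,\ |y+\kappa(s')|\big)\leqslant\varepsilon.
$$

In a frame, $\eta\leqslant s,s'<3$ and $q,q'\leqslant1/\eta$. So all affine lattices that have a frame lie in one compact set, and both sums have a bounded number of non-zero terms. The functions $\Phi_\kappa$ and $N_\kappa$ are therefore bounded. They are continuous except where one of the defining inequalities becomes an equality, which is a null set.

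The integral of $K_\kappa$ over $\mathbb R^2$ is

$$
q'\int_{\kappa(s')}^{\kappa(s')+s}F(z/L,r)\,dz+q\int_{\kappa(s)}^{\kappa(s)+s'}F(z/L,r)\,dz.
$$

Integration over $w$ replaces $q'$ by $1/(2s)$ and $q$ by $1/(2s')$. The regions $s>s'$ and $s<s'$ contribute equally, and on each of them $ds\,ds'/(ss')=dL\,dr/(Lr(1-r))$. Hence (10) gives

$$
\mu(\Phi_\kappa)=\frac{12}{\pi^2}\int_1^eM^\kappa_L(F)\,\frac{dL}L,\qquad\mu(N_\kappa)=O(\varepsilon). \tag{12}
$$

The first formula also shows that $\mu(\Phi_\kappa)$ changes by $O(\varepsilon)$ when $\kappa$ changes by at most $\varepsilon$ on $[0,3]$.

*Step 2: comparison with the algorithm.* Put

$$
W(\tau)=\sum_{n:\ 1\leqslant e^\tau L_n<e}F(x_n,r_n),\qquad\lambda_\tau(\ell)=e^\tau\lambda(e^{-\tau}\ell).
$$

Then $\lambda_\tau\in\mathcal K$. A non-zero term of $W(\tau)$ has $L_{n+1}\leqslant(1-\eta)L_n$, so the number of such terms is bounded. Each $n$ contributes during a time interval of length one. Therefore

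$$
\sum_{n:\ L_n\geqslant e^{-T}}F(x_n,r_n)=\int_0^TW(\tau)\,d\tau+O(1). \tag{13}
$$

By Section 2.2, the bases of the kind in (c) for $\Lambda_\alpha$ are exactly $(s_n,q_n),(-s'_n,q'_n)$, $n\geqslant1$. The frames of $D_\tau\Lambda_\alpha$ are the images of those with $1\leqslant e^\tau L_n<e$ and $r_n\leqslant1-\eta$.

By Theorem 1, a telescoping sum over the non-zero points accepted at stage $n$ gives

$$
F(x_n,r_n)=F\Big(\frac{x^*}{L_n},r_n\Big)+\sum_P\Big[F\Big(\frac{x^*-P}{L_n},r_n\Big)-F\Big(\frac{x^*-P^-}{L_n},r_n\Big)\Big]. \tag{14}
$$

Let $\tau$ be so large that $2L_n<\min(x^*,1-x^*)$ for all $n$ occurring in $W(\tau)$. The first term on the right of (14) then vanishes. Also, the points of $\Lambda_\alpha$ with $k\alpha+l\notin(0,1)$ contribute nothing to $\Phi_\kappa(D_\tau\Lambda_\alpha)$.

Associate $P=\{k\alpha\}$ with the point $D_\tau(P-x^*,k)$ of $D_\tau\Lambda_\alpha$, and call its first coordinate $y$. By Lemma 2, the bracket in (14) is the difference that appears in $K_\kappa$. By (4), apart from equality cases, $P$ is accepted exactly when $-y>\lambda_\tau(s')$ if $k>0$, and when $-y>\lambda_\tau(s)$ if $k<0$.

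Suppose that $|\kappa-\lambda_\tau|\leqslant\varepsilon$ on $[0,3]$. Then acceptance can disagree with the condition in $K_\kappa$ only at points counted by $N_\kappa$, and these include the equality cases. Hence

$$
|W(\tau)-\Phi_\kappa(D_\tau\Lambda_\alpha)|\leqslant2N_\kappa(D_\tau\Lambda_\alpha). \tag{15}
$$

*Step 3: averaging.* By the Arzelà–Ascoli theorem, $\mathcal K$ has a finite $\varepsilon$-net $\kappa_1,\dots,\kappa_h$ for the uniform norm on $[0,3]$. Partition $[0,\infty)$ into measurable sets $\mathcal T_1,\dots,\mathcal T_h$ such that $\lambda_\tau$ is within $\varepsilon$ of $\kappa_i$ for $\tau\in\mathcal T_i$. These sets do not depend on $\alpha$.

Apply Lemma 3 to $\Phi_{\kappa_i}$ and $N_{\kappa_i}$ along $\mathcal T_i$. With (12) and (15), this gives, for almost every $\alpha$,

$$
\begin{aligned}
\int_0^TW(\tau)\,d\tau&=\sum_{i=1}^h\big|\mathcal T_i\cap[0,T]\big|\,\big[\mu(\Phi_{\kappa_i})+O(\varepsilon)\big]+o(T)\\
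&=\int_0^T\mu(\Phi_{\lambda_\tau})\,d\tau+O(\varepsilon T)+o(T).
\end{aligned}
$$

The quantity $M_L^{\lambda_\tau}(F)=M^\lambda_{e^{-\tau}L}(F)$ is bounded, so (12) gives

$$
\int_0^T\mu(\Phi_{\lambda_\tau})\,d\tau=\frac{12}{\pi^2}\int_{e^{-T}}^1M_L^\lambda(F)\,\frac{dL}L+O(1).
$$

Let $\varepsilon\to0$ along a sequence. Together with (13), this proves (9) for the given $F$ and almost every $\alpha$.

For fixed $\eta$, the sum and the integral in (9) are both $O(\|F\|_\infty\log(1/\delta))$. A sequence $\eta\to0$, with a countable dense set of functions for each $\eta$, therefore gives one null set for all $F$.

(ii) Write $A_n=\{k\alpha\}$ with $-q_n<k<q'_n$. The vector $(y,z)=m(A_n-x^*,k)$ belongs to the lattice underlying $\Lambda_\alpha$. By (1), it equals $j(s_n,q_n)+j'(-s'_n,q'_n)$ with the integers

$$
j=yq'_n+zs'_n,\qquad j'=zs_n-yq_n.
$$

If $r_n\leqslant\frac23$, then $s_n,s'_n\geqslant L_n/3$, and hence $q_n,q'_n\leqslant3/L_n$. Since $|y|\leqslant mL_n$ and $|z|\leqslant3m/L_n$, we obtain $|j|,|j'|\leqslant6m$. The identity $mx_n=(j's'_n-js_n)/L_n$ places $(x_n,r_n)$ on one of the stated lines.

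On the rectangle $[0,1]\times[\frac12,\frac23]$, the densities $\psi_L^\lambda$ are uniformly bounded and have integral $\log2$. Choose a continuous $F\geqslant0$ that vanishes on the lines and for $r\geqslant\frac23$, and equals $1$ on the rectangle outside a set of sufficiently small area. Then $M_L^\lambda(F)\geqslant\frac12\log2$ for all $L$, whereas the left side of (9) is zero. □

## References

ARNOUX, P. & FISHER, A. M. 2001 The scenery flow for geometric structures on the torus: the linear setting. *Chinese Ann. Math. Ser. B*, **22**, 427–470.

BRUIN, H., CARMINATI, C., & KALLE, C. 2017 Matching for generalised $\beta$-transformations. *Indag. Math.*, **28**, 55–73. arXiv:1610.01872.

CHAIKA, J. & ESKIN, A. 2015 Every flat surface is Birkhoff and Oseledets generic in almost every direction. *J. Mod. Dyn.*, **9**, 1–23.

EINSIEDLER, M. & WARD, T. 2011 *Ergodic Theory with a View towards Number Theory*. London: Springer.

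FRĄCZEK, K., SHI, R., & ULCIGRAI, C. 2018 Genericity on curves and applications: pseudo-integrable billiards, Eaton lenses and gap distributions. *J. Mod. Dyn.*, **12**, 55–122. arXiv:1508.03946.

KIEFER, J. 1953 Sequential minimax search for a maximum. *Proc. Amer. Math. Soc.*, **4**, 502–506.

MILGROM, P. & SHANNON, C. 1994 Monotone comparative statics. *Econometrica*, **62**, 157–180.

PRONZATO, L., WYNN, H. P., & ZHIGLJAVSKY, A. A. 1995 Improving on golden-section optimisation for locally symmetric functions. *MODA4: Advances in Model-Oriented Data Analysis* (C. P. Kitsos & W. G. Müller eds). Heidelberg: Physica, pp. 285–297.

PRONZATO, L., WYNN, H. P., & ZHIGLJAVSKY, A. A. 2001 Analysis of performance of symmetric second-order line search algorithms through continued fractions. *IMA J. Math. Control Inform.*, **18**, 281–296.

SIEGEL, C. L. 1945 A mean value theorem in geometry of numbers. *Ann. of Math.*, **46**, 340–347.

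SÓS, V. T. 1958 On the distribution mod 1 of the sequence $n\alpha$. *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.*, **1**, 127–134.

WYNN, H. P. & ZHIGLJAVSKY, A. A. 1993 Chaotic behaviour of search algorithms: introduction. *Model-Oriented Data Analysis III* (W. G. Müller, H. P. Wynn & A. A. Zhigljavsky eds). Heidelberg: Physica, pp. 199–211.
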